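\documentclass[11pt]{article}
\usepackage[left=1in,right=1in,top=0.9in,bottom=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mms}{\operatorname{MMS}}

\title{$\ell$-out-of-$(\ell n+1)$ Maximin-Share Allocations Exist\\
for $n$ Additive Agents When $\ell$ Is Large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For $n\geq2$ agents with nonnegative additive valuations and every
$\ell\geq60n^2\log_2n$, an $\ell$-out-of-$(\ell n+1)$ maximin-share allocation
of goods exists and can be computed in polynomial time.  Earlier guarantees
need $\lfloor n/2\rfloor$ or $O(\log^2(\ell n))$ cells beyond $\ell n$, and for
$\ell=1$ no constant number of extra cells suffices for all $n$.  For four
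agents we prove existence for every $\ell\geq1$.  A matching counterexample
shows that, in these ranges and for $n\geq3$, the $\ell$-out-of-$d$ share can be
guaranteed precisely when $d>\ell n$.  For chores, with $n\geq3$ and
$\ell\geq60n^2\log_2n$, it can be guaranteed precisely when $d<\ell n$.  The key
step is a subset-sum lemma: using only every $(n-1)$st good in her ranking, an
agent can reproduce the value of $\ell$ of her normalized cells to within a
$1/n$ fraction of one cell.
\end{abstract}

\section{Introduction}

Suppose an agent cuts a set of indivisible goods into $d$ cells and keeps the
$\ell$ worst.  The most she can secure is her $\ell$-out-of-$d$ maximin
share~\cite{babaioff2021competitive}.  With $n$ agents, the choice $\ell=1$,
$d=n$ gives the usual maximin share (MMS), which cannot always be given to
everyone once $n\geq3$~\cite{kurokawa2018fair}.  The natural denominator for
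general $\ell$ is $\ell n$, and we call the other $d-\ell n$ cells
\emph{spare}.  The fewer the spare cells, the stronger the guarantee.

Most of what is known concerns $\ell=1$, where the benchmark with one spare
cell goes back to Budish~\cite{budish2011combinatorial}.  The sufficient
denominator has fallen from $\lfloor3n/2\rfloor$~\cite{hosseini2022ordinal}
through $4\lceil n/3\rceil$~\cite{akrami2024improving} and
$n+O(\sqrt{n\log n})$~\cite{ezra2026fair} to the bound $n+O(\log^2n)$ of Feige
and Grinberg~\cite{feige2026almost}.  For four agents,
Schwerdtfeger~\cite{schwerdtfeger2026four} found the exact answer: one spare
cell is necessary and sufficient.  That answer does not extend to all $n$, since
Farhat~\cite{farhat2026copies} showed that the number of spare cells needed is
unbounded as $n$ grows.

For general $\ell$, Hosseini, Searns, and
Segal-Halevi~\cite{hosseini2022ordinal} proved that $\lfloor n/2\rfloor$ spare
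cells suffice, and gave a polynomial-time algorithm that uses $n/2+o(n)$.
Applying the Feige--Grinberg theorem to $\ell$ copies of each agent gives
$O(\log^2(\ell n))$.  Hosseini, Searns, and Segal-Halevi asked whether one spare
cell is always enough.  Farhat's examples refute this at $\ell=1$ and leave
$\ell\geq2$ undecided.

We ask whether the four-agent characterization returns, for an arbitrary number
of agents, when $\ell$ grows.  Rounding errors do not become negligible in this
limit.  A single good can be worth a whole cell however large $\ell$ is, so each
bundle may overshoot its target by almost a cell, and there is only one cell to
pay for all of them.  Nevertheless the answer is yes.  One spare cell suffices
whenever $\ell\geq60n^2\log_2n$, and for $n\geq3$ it is necessary.  Thus, for
each $n\geq3$, we determine the optimal denominator for all but finitely many
$\ell$.  In this range the allocation can be found in polynomial time, with no
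loss in the share, and the existence proof also covers chores.  For four agents,
a reduction to Schwerdtfeger's main lemma removes the restriction on $\ell$.

Like the proofs in~\cite{hosseini2022ordinal,schwerdtfeger2026four}, ours
restricts the bundles offered in Kuhn's Lone Divider
procedure~\cite{kuhn1967games,aignerhorev2022envyfree}.  Some restriction is
needed, because a bundle that an agent rejects may still remove all the small
goods with which she meant to complete her own bundles.  Those proofs require
each bundle to take an equal number of the top-ranked goods.  We instead deal
all the ranked goods, in rotation, into $n-1$ \emph{lanes}.  Each of $n-1$
bundles must stay inside its own lane, and the last bundle collects the
leftovers.  The last bundle is never offered to anyone else: the final divider
keeps it.  A rejected bundle then leaves the other lanes untouched and can only
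improve the leftovers.  The general idea of obtaining a feasible, computable
share by restricting the admissible partitions also underlies the nested shares
of Babaioff and Feige~\cite{babaioff2022fair}.

The main lemma shows that staying in a lane costs very little.  If the goods
form $\ell n+1$ cells of value one and $\ell$ is as above, then every lane has a
subset of value between $\ell$ and $\ell+1/n$, although it need not contain even
one whole cell.  We select $\ell$ representative cells and imitate their union
twice inside the lane, once from above and once from below.  The two imitations
are joined by a chain of small exchanges, and some set on the chain lands in the
required interval.  The $n-1$ overshoots add up to less than the spare cell.

\section{Model}

There are $n\geq2$ agents, $N=\{1,\ldots,n\}$, and a set $M$ of $m$ indivisible
items.  Each agent $i$ has a nonnegative additive valuation $v_i$.  For any
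function $f$ on a finite set we write $f(S)=\sum_{g\in S}f(g)$.  Logarithms have
base two, and $x_+=\max\{x,0\}$.

Let $\Pi_d(M)$ be the set of partitions of $M$ into $d$ possibly empty cells.
For integers $1\leq\ell\leq d$, the $\ell$-out-of-$d$ maximin share for goods is
\[
  \mms_i^{\ell,d}
  =\max_{(P_1,\ldots,P_d)\in\Pi_d(M)}\ \min_{|J|=\ell}\ \sum_{j\in J}v_i(P_j).
\]
An allocation is a partition $(A_i)_{i\in N}$ of all of $M$.  It is an
$\ell$-out-of-$d$ MMS allocation if $v_i(A_i)\geq\mms_i^{\ell,d}$ for all $i$.
When the items are chores, $v_i$ is a cost, the maximum and minimum in the
definition are interchanged, and $v_i(A_i)$ must be at most the share.

Both shares are nonincreasing in $d$.  For goods this follows by merging two
cells, and for chores by appending an empty cell.  Raising $d$ therefore weakens
the requirement for goods and strengthens it for chores.

We prove three positive results.

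\begin{theorem}[One spare cell for large $\ell$]\label{thm:main}
Let $n\geq2$ and $\ell\geq60n^2\log n$.  Every additive instance with $n$ agents
has an $\ell$-out-of-$(\ell n+1)$ MMS allocation if the items are goods, and an
$\ell$-out-of-$(\ell n-1)$ MMS allocation if they are chores.
\end{theorem}

\begin{theorem}[Four agents, every $\ell$]\label{thm:four}
For every $\ell\geq1$, every additive instance of goods with four agents has an
$\ell$-out-of-$(4\ell+1)$ MMS allocation.
\end{theorem}

\begin{theorem}[Computation]\label{thm:algorithm}
Given $n\geq2$ additive valuations of goods, with nonnegative integer values
written in binary, one can compute in polynomial time a single allocation that
is $\ell$-out-of-$d$ MMS for all $\ell\geq60n^2\log n$ and all $d>\ell n$.
\end{theorem}

\section{Proof}

We first pass to ordered valuations with cells of value one.  We then solve a
problem about one agent and one lane, and combine the agents' solutions by
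matching.  The four-agent theorem and the counterexample come last.

\subsection{Normalization and ordering}

A valuation on $g_1,\ldots,g_m$ is \emph{ordered} if
$v(g_1)\geq\cdots\geq v(g_m)$.  By the reduction of Bouveret and
Lema\^itre~\cite{bouveret2016characterizing}, we may assume that every $v_i$ is
ordered.  To recall why, sort each agent's values and allocate the resulting
ranks.  For goods, go through the ranks from first to last and let the owner of
each take her best remaining item.  The item taken at rank $r$ is worth at least
her $r$th largest value.  For chores, go from last to first and let the owner
take her cheapest remaining item.  In both cases nobody is worse off than in the
ordered instance.

Call a nonnegative ordered valuation $w$ \emph{$d$-normalized} if the items have
a partition into $d$ \emph{witness cells} of $w$-value exactly one.  No item is
then worth more than one.  Let $M^+$ consist of $M$ followed by $d$ dummy items
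$g_{m+1},\ldots,g_{m+d}$, on which all the $v_i$ vanish.

\begin{lemma}[Unit cells]\label{lem:normalization}
Let $v$ be an ordered valuation on $M$ with $\ell$-out-of-$d$ share $t$.  For
goods, if $t>0$, there are a $d$-normalized $w$ on $M^+$ and a number
$c\geq t/\ell$ such that
\begin{equation}\label{eq:goods}
  v(S)-t\geq c\,(w(S)-\ell)\qquad\text{for every }S\subseteq M^+.
\end{equation}
For chores, if $t<v(M)$, there are a $d$-normalized $w$ on $M^+$ and a number
$c>0$ such that
\begin{equation}\label{eq:chores}
  v(S)-t\leq c\,(w(S)-\ell)\qquad\text{for every }S\subseteq M^+.
\end{equation}
\end{lemma}

\begin{proof}
Take a partition attaining $t$ and put one dummy in each cell.  Write $\bar u$
for the nonincreasing rearrangement of a valuation $u$ on $M^+$.  Rearrangement
preserves itemwise inequalities, and $\bar v=v$.

For goods, let $c$ be the $\ell$th smallest cell value, so $c\geq t/\ell>0$.
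Scale every cell worth more than $c$ down to $c$, obtaining $u\leq v$.  Then
raise the dummy in every cell worth less than $c$ until that cell is worth $c$.
This gives $u'\geq u$, with total increase $c\ell-t$.  Since $\bar u\leq v$ and
$\bar u\leq\bar u'$,
\[
  v(S)\geq\bar u(S)\geq\bar u'(S)-(c\ell-t).
\]
Take $w=\bar u'/c$.

For chores, let $c$ be the $\ell$th largest cell cost.  It is positive because
$t<v(M)$.  Raise dummies until every cell costs at least $c$, obtaining
$u\geq v$.  Then scale every cell down to $c$.  This gives $u'\leq u$, with total
decrease $t-c\ell$.  Now $v(S)\leq\bar u(S)\leq\bar u'(S)+t-c\ell$, and again we
take $w=\bar u'/c$.
\end{proof}

\subsection{Lane partitions}

Put $q=n-1$.  For $j=1,\ldots,q$, the $j$th \emph{lane} is
\[
  L_j=\{g_r:r\equiv j\pmod q\}.
\]
A \emph{lane partition} is a partition $(B_0,B_1,\ldots,B_q)$ of the items with
$B_j\subseteq L_j$ for every $j\geq1$.  The part $B_0$ is unrestricted.  The
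lanes are the same for all agents.  Since the dummies come last, deleting them
turns a lane partition of $M^+$ into one of $M$.

Two tools are needed.  The first says that a lane holds nearly its proportion of
any monotone quantity.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $L$ be a lane, let $K$ be a set of consecutive items, and let
$f\colon K\to[0,a]$ be monotone in the rank.  Then
\[
  f(L\cap K)\geq f(K)/q-a.
\]
\end{lemma}

\begin{proof}
List $K$ forwards or backwards so that $f$ is nonincreasing.  Group each item of
$L\cap K$ with the next $q-1$ items of the list, or as many as remain.  The lane
item has the largest $f$-value in its group, and at most $q-1$ items belong to
no group.  Hence $qf(L\cap K)\geq f(K)-(q-1)a$.
\end{proof}

The second is the rounding argument of Beck and Fiala~\cite{beck1981integer},
with the number of chosen elements held fixed.

\begin{lemma}[Representative selection]\label{lem:rounding}
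Let $a_1,\ldots,a_R$ be nonnegative functions on a finite set $\mathcal C$, with
$\sum_ra_r(C)\leq4$ for every $C\in\mathcal C$.  Let $\ell$ be an integer with
$1\leq\ell\leq|\mathcal C|$, and put $\rho=\ell/|\mathcal C|$.  There is a set
$\mathcal X\subseteq\mathcal C$ of exactly $\ell$ elements such that
\[
  |a_r(\mathcal X)-\rho\,a_r(\mathcal C)|\leq8\qquad(r=1,\ldots,R).
\]
\end{lemma}

\begin{proof}
We maintain $x\in[0,1]^{\mathcal C}$ with coordinate sum $\ell$, starting from
$x\equiv\rho$.  Let $F$ be the set of fractional coordinates, and call $r$
\emph{active} if $a_r(F)>8$.  If $F$ is nonempty, then $|F|\geq2$ and fewer than
$|F|/2$ indices are active.  Preserving $\sum_Cx_C$, together with
$\sum_Ca_r(C)x_C$ for each active $r$, therefore imposes fewer than $|F|$ linear
equations.  Move $x$ in a nonzero direction supported on $F$ that satisfies
them, until another coordinate becomes integral.  Repeat until $x$ is the
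indicator of a set $\mathcal X$.  The $r$th sum does not change while $r$ is
active.  From the moment it is inactive, it changes by at most $a_r(F)\leq8$.
\end{proof}

We can now prove the main lemma.  Discarding the witness cells that meet a few
rank intervals, and rounding a fractional choice of the others, are devices also
used by Feige and Grinberg~\cite{feige2026almost}.  Here they serve to
approximate a union of cells from both sides at once.

\begin{lemma}[Lane sums]\label{lem:lane}
Let $\ell\geq1$ be an integer and let $w$ be $d$-normalized, where
\[
  d\geq q\ell+53n^2\log n.
\]
Every lane $L$ has a subset with value in $[\ell,\ell+1/n]$ and a subset with
value in $[\ell-1/n,\ell]$.
\end{lemma}

\begin{proof}
Divide the items into the classes
\[
  K_0=\{g:w(g)\leq1/n\},\qquad
  K_s=\{g:s/n<w(g)\leq(s+1)/n\}\quad(1\leq s\leq n-1).
\]
Each class consists of consecutive items.  For $s\geq1$ set
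\[
  D_s=8n/s,\qquad h_s=\lceil3D_s\rceil+1.
\]

\emph{Discarding extreme cells.}
For each $s\geq1$, discard every witness cell that contains one of the first
$qh_s$ or last $qh_s$ items of $K_s$.  If $K_s$ has fewer than $qh_s$ items,
discard every cell that meets it.  Also discard $9q$ cells $C$ for which
$w(C\cap K_0)$ is largest among all $d$ cells.  Since
$\sum_{s=1}^{n-1}1/s\leq\log n$, the number of discarded cells is at most
\[
  2q\sum_{s=1}^{n-1}\Bigl(\frac{24n}{s}+2\Bigr)+9q
  \leq q(48n\log n+4n+5)\leq53n^2\log n.
\]
The family $\mathcal C$ of retained cells thus satisfies
$\rho=\ell/|\mathcal C|\leq1/q$.  Items of discarded cells remain available in
$L$; they are what will absorb the rounding errors.

Let $G_s$ be the set of items of $K_s$ that lie in retained cells, and let
$\sigma=\max_{C\in\mathcal C}w(C\cap K_0)$.  Let $I$ be the set of indices
$s\geq1$ with $G_s\neq\varnothing$.  For $s\in I$, the class $K_s$ has at least
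$qh_s$ items before all of $G_s$ and at least $qh_s$ items after all of $G_s$.

\emph{Selecting $\ell$ cells.}
Fix $s\in I$.  Let $\alpha_s$ and $\beta_s$ be the smallest and largest values
in $G_s$, and put $p_s=\lfloor\rho|G_s|+D_s\rfloor\geq1$.
Lemma~\ref{lem:sampling} with $f\equiv1$ gives
\[
  |L\cap K_s|\geq|G_s|/q+2h_s-1\geq p_s.
\]
We may therefore let $\tau_s^+$ be the $p_s$th largest value in $L\cap K_s$, and
$\tau_s^-$ the $p_s$th smallest, counted with multiplicity.  Define two monotone
functions from $K_s$ to $[0,1]$ by
\[
  f_s^+(g)=\min\Bigl\{1,\frac{(w(g)-\tau_s^+)_+}{\beta_s-\tau_s^+}\Bigr\},
  \qquad
  f_s^-(g)=\min\Bigl\{1,\frac{(\tau_s^--w(g))_+}{\tau_s^--\alpha_s}\Bigr\}.
\]
If a denominator is not positive, the corresponding function is defined to be
zero.

Apply Lemma~\ref{lem:rounding} to the following functions of $C\in\mathcal C$:
\[
  \frac sn|C\cap K_s|,\quad \frac snf_s^+(C\cap K_s),\quad
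  \frac snf_s^-(C\cap K_s)\quad(s\in I),
  \qquad\text{and}\qquad\frac{w(C\cap K_0)}{\sigma}.
\]
The last is omitted if $\sigma=0$.  Their sum is at most $3w(C)+1=4$.  Let $X$
be the union of the $\ell$ selected cells, so that $w(X)=\ell$.  Write
$X_s=X\cap K_s$ and $k_s=|X_s|$.  Using $\rho\leq1/q$, we obtain
\begin{align}
  p_s-2D_s&\leq k_s\leq p_s &&(s\in I),\label{eq:count}\\
  f_s^\pm(X_s)&\leq f_s^\pm(G_s)/q+D_s &&(s\in I),\label{eq:shape}\\
  w(X_0)&\leq w(G_0)/q+8\sigma.\label{eq:small}
\end{align}

\emph{Imitating the selected items.}
For $s\in I$, let $U_s$ be the first $k_s$ items of $L\cap K_s$, and let $V_s$
be the last $k_s$.  We claim that
\begin{equation}\label{eq:sandwich}
  w(V_s)\leq w(X_s)\leq w(U_s).
\end{equation}

Consider the second inequality.  Every item of $U_s$ is worth at least
$\tau_s^+$, so the inequality is clear if $\tau_s^+\geq\beta_s$.  Otherwise
$f_s^+$ equals one on the first $qh_s$ items of $K_s$, none of which is in
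$G_s$.  By Lemma~\ref{lem:sampling},
\[
  f_s^+(L\cap K_s)\geq f_s^+(G_s)/q+h_s-1\geq f_s^+(G_s)/q+3D_s.
\]
On $L\cap K_s$, the function $f_s^+$ vanishes after the first $p_s$ items.  By
\eqref{eq:count}, the set $U_s$ omits at most $2D_s$ of these items.  Together
with \eqref{eq:shape}, this gives
\[
  f_s^+(U_s)\geq f_s^+(G_s)/q+D_s\geq f_s^+(X_s).
\]
The quantity $\tau_s^++(\beta_s-\tau_s^+)f_s^+(g)$ is at most $w(g)$ on $U_s$
and at least $w(g)$ on $G_s$.  Hence
\[
  w(U_s)\geq k_s\tau_s^++(\beta_s-\tau_s^+)f_s^+(U_s)
  \geq k_s\tau_s^++(\beta_s-\tau_s^+)f_s^+(X_s)\geq w(X_s).
\]

The first inequality is the mirror image.  Every item of $V_s$ is worth at most
$\tau_s^-$, which settles the case $\tau_s^-\leq\alpha_s$.  Otherwise $f_s^-$
equals one on the last $qh_s$ items of $K_s$, and the same count gives
$f_s^-(V_s)\geq f_s^-(X_s)$.  Then
\[
  w(V_s)\leq k_s\tau_s^--(\tau_s^--\alpha_s)f_s^-(V_s)
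  \leq k_s\tau_s^--(\tau_s^--\alpha_s)f_s^-(X_s)\leq w(X_s).
\]

For the class $K_0$, use the monotone function $f_0(g)=\min\{w(g),\sigma\}$.  It
agrees with $w$ on $G_0$.  Each of the $9q$ cells discarded on account of $K_0$
has $w(C\cap K_0)\geq\sigma$, and therefore $f_0(C\cap K_0)\geq\sigma$.
Lemma~\ref{lem:sampling} and \eqref{eq:small} yield
\begin{equation}\label{eq:small-cover}
  w(L\cap K_0)\geq f_0(L\cap K_0)
  \geq\frac{w(G_0)+9q\sigma}{q}-\sigma\geq w(X_0).
\end{equation}

\emph{Interpolating.}
Set
\[
  V=\bigcup_{s\in I}V_s,\qquad U=(L\cap K_0)\cup\bigcup_{s\in I}U_s.
\]
By \eqref{eq:sandwich} and \eqref{eq:small-cover}, we have
$w(V)\leq\ell\leq w(U)$.  Transform $V$ into $U$ as follows.  In each class
$s\in I$, exchange the items of $V_s\setminus U_s$ one at a time for those of
$U_s\setminus V_s$; these two sets have the same size.  Then add the items of
$L\cap K_0$ one at a time.  Every set in this sequence lies in $L$, and every
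step changes the value by at most $1/n$.  The first set of value at least $\ell$
and the last set of value at most $\ell$ are the required subsets.
\end{proof}

\begin{lemma}[Acceptable lane partitions]\label{lem:partition}
Let $\ell\geq60n^2\log n$, and let $v$ be an ordered valuation on $M$.  For
goods, if $t$ is the $\ell$-out-of-$(\ell n+1)$ share, there is a lane partition
with
\[
  v(B_j)\geq t\quad(j=1,\ldots,q),\qquad v(B_0)\geq t+\frac{t}{\ell n}.
\]
For chores, if $t$ is the $\ell$-out-of-$(\ell n-1)$ share, there is a lane
partition in which every part costs at most $t$.
\end{lemma}

\begin{proof}
If $t=0$ for goods, or $t=v(M)$ for chores, take $B_0=M$.  Otherwise let $w$ be
given by Lemma~\ref{lem:normalization}.  For $d=\ell n\pm1$ we have
$d-q\ell\geq\ell-1\geq53n^2\log n$, so Lemma~\ref{lem:lane} applies on $M^+$.

For goods, choose $B_j\subseteq L_j$ with $\ell\leq w(B_j)\leq\ell+1/n$.  The
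remaining items satisfy
\[
  w(B_0)\geq\ell n+1-(n-1)(\ell+1/n)=\ell+1/n.
\]
For chores, choose $B_j\subseteq L_j$ with $\ell-1/n\leq w(B_j)\leq\ell$.  Then
\[
  w(B_0)\leq\ell n-1-(n-1)(\ell-1/n)<\ell.
\]
Apply \eqref{eq:goods} or \eqref{eq:chores}, and delete the dummies.
\end{proof}

\subsection{Envy-free matching and completion}

We use the matching step of Lone
Divider~\cite{kuhn1967games,aignerhorev2022envyfree} in the following form.
Write $\Gamma(S)$ for the neighborhood of $S$.

\begin{lemma}[Matching alternative]\label{lem:matching}
If a bipartite graph between sets $A$ and $J$ of equal size has no perfect
matching, then there are $S\subseteq J$ and $j_0\in S$ such that
$S\setminus\{j_0\}$ can be matched onto all of $\Gamma(S)$.
\end{lemma}

\begin{proof}
Take a maximum matching and an unmatched $j_0\in J$.  Let $S$ consist of the
vertices of $J$ reachable from $j_0$ by alternating paths.  There is no
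augmenting path, so each vertex of $\Gamma(S)$ is matched, and its partner
belongs to $S$.  Conversely, each vertex of $S\setminus\{j_0\}$ is reached
through its partner, which belongs to $\Gamma(S)$.
\end{proof}

The next lemma shows that whatever the agents can separately secure by lane
partitions, they can secure simultaneously.

\begin{lemma}[Combining lane partitions]\label{lem:combine}
Let $v_1,\ldots,v_n$ be additive functions of arbitrary sign.  Suppose that each
agent $i$ has a threshold $\theta_i$ and a lane partition
$(B_{i0},\ldots,B_{iq})$ with $v_i(B_{ij})\geq\theta_i$ for $j=0,\ldots,q$.  Then
some allocation satisfies $v_i(A_i)\geq\theta_i$ for all $i$.  Given the
thresholds and partitions, it can be found in polynomial time.
\end{lemma}

\begin{proof}
Agent $i$ \emph{accepts} a bundle if she values it at least $\theta_i$, and
\emph{rejects} it otherwise.  We maintain a set $J$ of open lanes and exactly
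$|J|+1$ unassigned agents.  From each closed lane $j$, one bundle
$E_j\subseteq L_j$ has been assigned to an agent who accepts it, and all
unassigned agents reject $E_j$.  Initially every lane is open.

Choose an unassigned agent $i$ as the divider.  Form a graph between the other
$|J|$ unassigned agents and $J$, joining an agent to $j$ if she accepts
$B_{ij}$.

Suppose there is a perfect matching, as there is when $J$ is empty.  Assign the
bundles $B_{ij}$, $j\in J$, along it, and give $i$ everything that remains.  She
receives
\[
  v_i(B_{i0})+\sum_{j\text{ closed}}\bigl(v_i(B_{ij})-v_i(E_j)\bigr)
  \geq\theta_i,
\]
because $v_i(E_j)<\theta_i\leq v_i(B_{ij})$ for every closed $j$.  The
allocation is then complete.

Otherwise take $S$ and $j_0$ from Lemma~\ref{lem:matching}.  Give $B_{ij_0}$ to
$i$, and give the bundles $B_{ij}$, $j\in S\setminus\{j_0\}$, to their partners
in $\Gamma(S)$.  Close the lanes in $S$.  This removes $|S|\geq1$ agents and
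$|S|$ lanes.  The agents still unassigned lie outside $\Gamma(S)$, so they
reject all the new bundles.  The invariant is preserved, and the procedure ends
within $n$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order the instance.  For goods, Lemma~\ref{lem:partition} gives each agent a
lane partition whose parts all meet her share, and Lemma~\ref{lem:combine}
supplies the allocation.  For chores, apply Lemma~\ref{lem:combine} to the
negated costs and negated shares.
\end{proof}

\subsection{Four agents}

For small $\ell$ we return to the balanced bundles
of~\cite{hosseini2022ordinal,schwerdtfeger2026four}.  We need the case $k=0$ of
Schwerdtfeger's balanced residual lemma.

\begin{lemma}[Schwerdtfeger~\cite{schwerdtfeger2026four}]\label{lem:five}
Under a $5$-normalized valuation, the goods can be partitioned into four bundles
of value at least one, each containing exactly one of the first four goods.
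\end{lemma}

The filling argument below is also taken from that paper.  The additional step
is a pairing of cells that reduces the remaining case to Lemma~\ref{lem:five}.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $d=4\ell+1$, and replace each ordered valuation by the $d$-normalized
valuation on $M^+$ from Lemma~\ref{lem:normalization}.  An agent with share zero
may be given any $d$-normalized valuation.  It suffices to give everyone
normalized value at least $\ell$.  Call $g_1,\ldots,g_{4\ell}$ \emph{anchors},
and call a bundle \emph{balanced} if it contains exactly $\ell$ of them.

Fix a $d$-normalized $w$.  We claim that after the removal of $k\leq3$ disjoint
balanced bundles, each worth less than $\ell$, the residual set $R$ splits into
$4-k$ balanced bundles worth at least $\ell$ each.  Note that
\begin{equation}\label{eq:residual}
  w(R)\geq(4-k)\ell+1.
\end{equation}

Any two distinct nonanchors $x,y$ satisfy $w(x)+w(y)\leq1$.  Indeed, together
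with the anchors they make $4\ell+2$ goods, two of which share a witness cell,
and $x,y$ are the two least valuable of these goods.

Suppose first that $k\geq1$ or $w(g_{4\ell})\leq1/3$.  Then any set of at most
$3-k$ nonanchors is worth at most one.  Split the anchors of $R$ into $4-k$
groups of size $\ell$, each worth at most $\ell$.  Fill the first $3-k$ groups in
turn with nonanchors, stopping as soon as the value reaches $\ell$.  A filled
group exceeds $\ell$ by at most the value of the last good added, if there is
one, so the total excess is at most one.  If the nonanchors ran out during a
fill, we would have $w(R)<(4-k)\ell+1$, contrary to \eqref{eq:residual}.  Give all
remaining goods to the last group.  By \eqref{eq:residual}, it too is worth at
least $\ell$.

Now suppose that $k=0$ and $w(g_{4\ell})>1/3$.  A witness cell then holds at most
two anchors.  If $b_j$ cells hold exactly $j$ anchors, then
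\[
  b_0+b_1+b_2=4\ell+1,\qquad b_1+2b_2=4\ell.
\]
Thus $b_1$ is even and $b_0=b_2+1$.  Pair the one-anchor cells with each other,
and pair each two-anchor cell with an anchor-free cell.  This gives $2\ell$
pairs, each of value two and with two anchors, and leaves one anchor-free cell.
If $\ell$ is even, put $\ell/2$ pairs in each bundle and add the leftover cell to
any of them.  If $\ell$ is odd, put $(\ell-1)/2$ pairs in each bundle.  There
remain five unit cells with four anchors, which are the four highest-ranked
goods in those cells.  Lemma~\ref{lem:five} distributes them so that each bundle
gains one anchor and value at least one.  This proves the claim.

To allocate, maintain $k\leq3$ assigned balanced bundles that all unassigned
agents value below $\ell$, starting with $k=0$.  An unassigned divider partitions
the residual set as in the claim and sets one bundle aside.  Form the
acceptability graph between the other $3-k$ unassigned agents and the other
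$3-k$ bundles.  A perfect matching completes the allocation.  If there is none,
use Lemma~\ref{lem:matching} to assign the bundles of $S$ to the divider and
$\Gamma(S)$, and return the other proposed bundles to the residual set.  This
increases $k$ and preserves the invariant.
\end{proof}

\subsection{Sharpness}

It remains to show that the spare cell cannot be dropped.  We extend to every
$\ell$ the perturbation method of Kurokawa, Procaccia, and
Wang~\cite{kurokawa2018fair}.

\begin{lemma}[No spare cell]\label{lem:negative}
For all $n\geq3$ and $\ell\geq1$, there are additive instances with $n$ agents,
both of goods and of chores, that have no $\ell$-out-of-$\ell n$ MMS allocation.
\end{lemma}

\begin{proof}
Let $d=\ell n$ and $M=\{1,\ldots,d\}^3$.  A \emph{slice in direction $a$} is the
set of points with a given $a$th coordinate.  Let $\mathcal A$ be the affine
space of functions $w\colon M\to\mathbb R$ that give value one to all $3d$
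slices.  It contains the positive constant function $1/d^2$.  Finitely many
proper affine subspaces cannot cover a nonempty open subset of $\mathcal A$.  We
can therefore choose a positive $w\in\mathcal A$ such that $w(S)=\ell$ only for
sets $S$ whose value is constant on $\mathcal A$.

The indicator of such a set is a linear combination of slice indicators, so it
has the form $\phi_1(x_1)+\phi_2(x_2)+\phi_3(x_3)$.  Since it takes only the
values zero and one, each nonconstant $\phi_a$ has $\max\phi_a-\min\phi_a=1$, and
at most one $\phi_a$ is nonconstant.  Thus every set of $w$-value $\ell$ is a
union of $\ell$ parallel slices.

Put $h(y)=-1$ for $y<d$ and $h(d)=d-1$.  An agent of type $a\in\{1,2,3\}$ values
the good $x$ at
\[
  w(x)+\varepsilon\sum_{b\neq a}h(x_b).
\]
Choose $\varepsilon>0$ so small that all values are positive, and every set of
$w$-value below $\ell$ stays below $\ell$.  Let each type occur at least once
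among the $n$ agents.  Since $h$ sums to zero, type $a$ values every slice in
direction $a$ at one, so every share equals $\ell$.  She values the $y$th slice
in either other direction at $1+\varepsilon d^2h(y)$.

In an allocation meeting all shares, each bundle has $w$-value at least $\ell$,
and hence exactly $\ell$.  Slices in different directions intersect, so all the
bundles are unions of slices in one direction $b$.  At least two agents have a
type other than $b$, and one of them does not receive the $d$th slice.  Her value
is $\ell(1-\varepsilon d^2)<\ell$, a contradiction.

For chores, replace $\varepsilon$ by $-\varepsilon$, with $\varepsilon$ so small
that costs are positive and sets of $w$-value above $\ell$ stay above $\ell$.
The same argument leaves some agent with cost $\ell(1+\varepsilon d^2)>\ell$.
\end{proof}

\begin{corollary}[Characterization]\label{cor:characterization}
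Let $n\geq3$ and $d\geq\ell\geq1$, and consider additive instances with $n$
agents.
\begin{enumerate}
  \item If $n\leq4$ or $\ell\geq60n^2\log n$, then every instance of goods has an
        $\ell$-out-of-$d$ MMS allocation if and only if $d>\ell n$.
  \item If $\ell\geq60n^2\log n$, then every instance of chores has an
        $\ell$-out-of-$d$ MMS allocation if and only if $d<\ell n$.
\end{enumerate}
\end{corollary}

\begin{proof}
By monotonicity in $d$, only $d=\ell n$ and its neighbors need to be considered.
Lemma~\ref{lem:negative} excludes $d=\ell n$.  Theorems~\ref{thm:main}
and~\ref{thm:four} give all the positive statements except the one for goods with
$n=3$ and small $\ell$.  That case is already known, because the denominator
$\lfloor(\ell+\frac12)n\rfloor$ of~\cite[Theorem~1]{hosseini2022ordinal} equals
$3\ell+1$.
\end{proof}

\section{Computation}

The witness cells were used only to show that good lane partitions exist.
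Finding one is a separate subset-sum problem in each lane, and the surplus in
$B_0$ allows these problems to be solved approximately.

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We may assume $m\geq1$.  Order the instance and fix one valuation $v$.  We test
an integer threshold $\theta\geq1$ as follows.  If some lane is worth less than
$\theta$, the test fails.  Otherwise put $\delta=\theta/(mn^2)$.  In each lane,
find a subset $B_j$ of value at least $\theta$ whose value is within $\delta$ of
the least possible.  The test passes if the set $B_0$ of remaining goods is worth
at least $\theta$.

The sets $B_j$ are found by the standard trimming method for subset
sum~\cite{ibarra1975fast}.  An inclusion-minimal optimum is either a single good,
which we can check directly, or has value below $2\theta$.  For the second case,
scan the lane while keeping a list of subsets, initially just the empty set.  At
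each good, add to the list all extensions by that good.  Drop the sets worth more
than $3\theta$, and keep only a most valuable set in each value interval
$[z\delta/m,(z+1)\delta/m)$, $z\in\mathbb Z$.  By induction, after $r$ goods some
listed set exceeds the scanned part of the optimum in value by an amount between
$0$ and $r\delta/m$.  The list has $O(m^2n^2)$ entries.

Let $\ell\geq60n^2\log n$, and suppose that the $\ell$-out-of-$(\ell n+1)$ share
$t$ is positive.  Then $\ell\leq m$, since otherwise every partition has at least
$\ell$ empty cells.  Let $1\leq\theta\leq t$.  The sets of
Lemma~\ref{lem:partition} are feasible for the subset-sum problems, so the
computed partition satisfies
\[
  v(B_0)\geq t+\frac{t}{\ell n}-(n-1)\frac{\theta}{mn^2}\geq t\geq\theta.
\]
Hence every integer threshold from $1$ to $t$ passes.  Declare $\theta=0$ to
pass, with $B_0=M$, and note that $v(M)+1$ fails.  Bisection between a passing
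and a failing threshold finds an integer $\theta$ that passes while $\theta+1$
fails.  As $t$ is an integer, $\theta\geq t$.  The test does not involve $\ell$,
so this inequality holds for all admissible $\ell$ at once, and by monotonicity
for all $d>\ell n$.

Do this for every agent, apply Lemma~\ref{lem:combine}, and convert the
allocation of ranks into an allocation of the original goods.
\end{proof}

\section{Discussion}

Corollary~\ref{cor:characterization} shows that the threshold $d>\ell n$, known
for four agents at $\ell=1$, is the correct one for every $n\geq3$ once $\ell$ is
large.  In particular, an analogue of Farhat's examples with $n$ agents must
have $\ell<60n^2\log n$.

Theorem~\ref{thm:main} also gives a bound for goods that is uniform in $\ell$.
After the normalization of Lemma~\ref{lem:normalization}, replace each agent by
$\ell$ copies.  The theorem of Feige and Grinberg~\cite{feige2026almost} gives
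every copy value at least one, provided there are $O(\log^2(\ell n))$ spare
cells.  This is $O(\log^2n)$ when $\ell<60n^2\log n$, and one spare cell is
enough otherwise.  So $\ell$-out-of-$(\ell n+O(\log^2n))$ MMS allocations exist
for all $\ell\geq1$ and $n\geq2$, with an absolute implied constant.

We do not determine the optimal denominator when $n\geq5$ and
$\ell<60n^2\log n$.  The two factors of $n$ in our bound have different sources.
A lane can afford to leave out only about $\ell/n$ in value, and reaching
accuracy $1/n$ requires a margin in each of $n$ value classes.  We know of no
example showing that the bound on $\ell$ must grow with $n$ at all.  It remains
open whether some fixed $\ell\geq2$ makes one spare cell sufficient for every
number of agents.

\end{document}
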